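# Are Anchor States Necessary for the Plug-in Solver to Be Sample-Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A plug-in solver collects all of its samples first and plans afterwards. Cui and Yang (2020) showed that in a linear transition model this takes $\widetilde O(KH^3/\epsilon^2)$ samples, where $H=1/(1-\gamma)$, provided that the $K$-dimensional features are convex combinations of $K$ anchors. We study what happens for other feature sets. To a feature set $X$ we attach an *effective number of anchors* $\mathsf A_X(H)$. For small $\epsilon$, in models that may terminate, the best learner whose queries are fixed in advance needs between $c\,\mathsf A_XH^3/\epsilon^2$ and $CK\mathsf A_XH^3/\epsilon^2$ samples. A plug-in solver attains the upper bound. With or without termination, the rate $H^3/\epsilon^2$ is attainable **if and only if** the features have finitely many anchors. For polynomial features of degree at least two in one, two, and three or more variables, the exact horizon dependence is $H^{7/2}$, $H^4/\log H$ and $H^4$. Every exponent between 3 and 4 occurs in dimension four. With $m$ anchors in dimension $K\ge5$, the worst-case complexity is $\min\{m,KH\}H^3/\epsilon^2$ up to logarithms.

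## 1 Introduction

Model-based reinforcement learning (RL) separates data collection from planning. In its simplest form, the agent queries a simulator at a list of state-action pairs chosen beforehand, builds an empirical model, and hands that model to a solver. For tabular problems this separation costs nothing in the minimax sense (Azar et al., 2013; Agarwal et al., 2020).

Cui and Yang (2020) proved the same for linear transition models under the *anchor-state assumption*: every feature is a convex combination of the features of about $K$ state-action pairs. Without anchors they obtained a bound polynomial in the effective horizon $H$. Later, Kitamura et al. (2023) reached the rate $H^3$ for arbitrary features, but their algorithm uses its first samples to decide where to query next. This leaves a basic question about the plug-in approach.

> *For which features can samples collected in advance give the rate $H^3$, and what is the rate for the others?*

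We show that the rate $H^3$ requires anchors, whatever estimator or solver is applied to the data. As $H\to\infty$, the factor multiplying $H^3/\epsilon^2$ is at least proportional to the number of extreme points of the convex hull of the features. More generally, we identify a geometric quantity that gives the sample complexity up to a factor $O(K)$, with no logarithmic loss, and we compute its order for several feature families (Table 1).

The reason is as follows. The rate $H^3$ relies on transitions along a trajectory having small variance on average. Small variance occurs near the boundary of the feature set, at a location determined by the unknown model. Anchors cover all such locations at once. On a curved boundary, the samples must be spread over many locations, most of which turn out to be noisy.

**Table 1: Samples needed for an $\epsilon$-optimal policy, multiplied by $\epsilon^2$.**

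| Source | Features | Queries | Bound |
|---|---|---|---|
| Cui and Yang (2020) | $K$ anchors | fixed | $\widetilde O(KH^3)$ |
| Weisz et al. (2022); Kitamura et al. (2023) | worst case | adaptive | $\widetilde\Theta(K^2H^3)$ |
| Theorem 1 | any $X$, termination allowed | fixed | $\Omega(\mathsf A_XH^3)$, $O(K\mathsf A_XH^3)$ |
| Theorem 3 | worst case for $K=3$; polynomials in 1 variable | fixed | $\Theta(H^{7/2})$ |
| Theorem 3 | worst case for $K=4$; polynomials in 2 variables | fixed | $\Theta(H^4/\log H)$ |
| Theorem 3 | worst case for $K\ge5$; polynomials in $\ge3$ variables | fixed | $\Theta(H^4)$ |
| Theorem 4 | worst case for $m$ anchors, $K\ge5$ | fixed | $\widetilde\Theta(\min\{m,KH\}H^3)$ |

*The constants in Theorem 3 may depend on $K$.*

## 2 Related Work

**Anchor states.** Yang and Wang (2019) proved that $\widetilde\Theta(KH^3/\epsilon^2)$ samples are necessary and sufficient with $K$ anchors. Cui and Yang (2020) and Wang et al. (2021) attained this rate with plug-in solvers. These papers show that anchors suffice, and we supply a converse. Our hard instances use the self-loop construction of Azar et al. (2013). Our upper bound uses a version of their total variance lemma and, as in Cui and Yang, treats estimation error as a change of reward.

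**General linear features.** Sampling from a G-optimal design gives $\widetilde O(K^2H^4/\epsilon^2)$ (Taupin et al., 2022; see also Lattimore et al., 2020). Weisz et al. (2022) proved the lower bound $\Omega(K^2H^3/\epsilon^2)$. Kitamura et al. (2023) matched it up to logarithms, for small $\epsilon$ and with a non-stationary output policy. They estimate variances and then sample from a variance-weighted design. They also observe that their analysis loses a factor $H$ without the weights, which is not a lower bound for fixed designs. We borrow their weighted design, but use it only to combine samples that have already been drawn.

**Limits of non-adaptive data.** The closest lower bound is due to Zanette (2021), who hides information in a spherical cap that a fixed set of queries misses. Johnson et al. (2024) extend that approach to several batches. Both papers assume linear *value functions*, and their bounds count distinct queries under exact feedback. We also hide a cap. With linear *transitions*, however, samples outside the cap remain informative, and their total contribution determines the rate. Maiti et al. (2026) study fixed designs in linear bandits. A related effect appears in qubit tomography, where fixed measurements lose accuracy near pure states (Mahler et al., 2013).

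## 3 Preliminaries

**Discounted MDP.** The state space is measurable, the action set is finite, and the reward $r(s,a)\in[0,1]$ is known. Put $H=1/(1-\gamma)$ and $\eta=1/H$. As in Cui and Yang's theorems, a deterministic stationary policy $\pi$ is $\epsilon$-optimal if $Q^\pi\ge Q^*-\epsilon$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Linear transition model.** A known feature map $\phi$ satisfies $P(\cdot|s,a)=\sum_{k=1}^K\phi_k(s,a)\psi_k(\cdot)$ for unknown signed measures $\psi_k$. We write $P_x$ for the transition law of a pair with feature $x$.

A *feature set* is a compact connected set $X$ that spans $\mathbb R^K$, $K\ge2$, and on which some linear function is identically 1. The last condition is automatic in a linear transition model, since probabilities sum to one. Let $\bar X$ be the convex hull of $X$, and let $m(X)\le\infty$ be its number of extreme points. Extreme points belong to $X$, so a finite anchor set exists exactly when $m(X)<\infty$.

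Let $\mathcal M(X)$ be the class of linear transition models whose feature map has range $X$. The larger class $\mathcal M_\bot(X)$ also allows a known terminal state $\bot$, which is absorbing, has zero reward and needs no feature. Giving $\bot$ a feature would cost one more coordinate and one more anchor.

**Fixed-design learner.** Such a learner knows everything except $P$. It chooses $n$ state-action pairs, possibly at random and with repetition, before it sees any sample. It then receives one independent next state for each pair and outputs a policy. Let $n(X)$ be the least $n$ for which some such learner is $\epsilon$-optimal with probability at least $3/4$ on every model in $\mathcal M(X)$. Define $n_\bot(X)\ge n(X)$ in the same way for $\mathcal M_\bot(X)$. Cui and Yang's algorithm is a fixed-design learner for every choice of sampled pairs and solver.

**Linear functions.** For linear $g$, put $\|g\|=\max_X|g|$, and let $\|\cdot\|_X$ be the dual norm on $\mathbb R^K$. Define
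$$\mathcal L=\{\ell\text{ linear}:0\le\ell\le1\text{ on }X\},\qquad \mathcal L^\circ=\{\ell\in\mathcal L:\min_X\ell=0,\ \max_X\ell=1\}.$$

## 4 The Effective Number of Anchors

A *design* is a Borel probability measure on $\bar X$.

**Definition 1.** For a design $\rho$, let
$$\mathsf A(\rho)=\sup_{\ell\in\mathcal L,\ x\in X,\ g\ne0\text{ linear}}\ \frac{g(x)^2/(\ell(x)+\eta)}{\int g^2/(\ell+\eta)\,d\rho}.$$
The *effective number of anchors* is $\mathsf A=\mathsf A_X(H)=\inf_\rho\mathsf A(\rho)$. With $\kappa(t)=\eta(1-t)/(t+\eta)$, we also define
$$\mathsf B=\mathsf B_X(H)=\inf_\rho\ \sup_{\ell\in\mathcal L^\circ}\Big(\int\kappa(\ell)\,d\rho\Big)^{-1}.$$

Think of $\ell+\eta$ as an unknown noise variance. Then $\mathsf A$ is the number of samples that a single design needs in order to predict at any $x$ as accurately as one sample taken at $x$, whatever the variance function. The quantity $\mathsf B$ measures how thinly a design must be spread to give weight to every cap $\{\ell\lesssim\eta\}$.

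**Proposition 1.** *The infimum defining $\mathsf A$ may be restricted to finitely supported designs on $X$. Moreover,*
$$\max\{K,\mathsf B\}\le\mathsf A\le\min\{m(X),\,K(H+1)\}.$$

The next proposition gives signed coefficients that replace the convex coefficients of the anchor-state assumption.

**Proposition 2.** *Let $H\ge1$, $n\ge CK\mathsf A\log(2H)$ and $v=12\mathsf A/n$. There are $y_1,\dots,y_n\in X$ such that every $x\in X$ has coefficients $\mu(x)\in\mathbb R^n$ with*
$$\sum_i\mu_i(x)y_i=x,\qquad \sum_i\mu_i(x)^2(\ell(y_i)+\eta)\le v\,(\ell(x)+\eta)\quad\text{for all }\ell\in\mathcal L.\tag{1}$$

Given samples $s_i\sim P_{y_i}$ and coefficients $\lambda(x)$ that are linear in $x$ and satisfy $\sum_i\lambda_i(x)y_i=x$, the *empirical model* is $\widehat P_x=\sum_i\lambda_i(x)\delta_{s_i}$. It may have negative entries, so it is a pseudo MDP in Cui and Yang's sense. The *least-squares model* uses $\lambda_i^0(x)=x^\top(\sum_jy_jy_j^\top)^{-1}y_i$.

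Our solver is value iteration. For linear $w$, put
$$V_w(s)=\max_a\{r(s,a)+\gamma w(\phi(s,a))\},\qquad V_w(\bot)=0.$$
Start from $w_0=0$ and iterate $w_{t+1}(x)=\widehat P_xV_{w_t}$. With $\zeta=\epsilon/(100H^2)$ and $T=\lceil2H\log(4/\zeta)\rceil$, return $V_{w_T}$ and a policy that attains the maximum in its definition.

**Algorithm 1: Plug-in solver for an arbitrary feature set**

1. Let $n=\lceil C_0K\mathsf AH^3/\epsilon^2\rceil$ for a large constant $C_0$. Query each $y_i$ of Proposition 2 three times, forming three batches.
2. Run value iteration in the least-squares model of the first batch, obtaining $\check V$.
3. With the least-squares model $P'$ of the second batch, set $\hat\sigma(x)^2=H+\max\{0,\,P'_x\check V^2-(P'_x\check V)^2\}$.
4. Find finitely many $x_j\in X$ and probabilities $\nu_j$ such that $G=\sum_j\nu_jx_jx_j^\top/\hat\sigma(x_j)^2$ satisfies $x^\top G^{-1}x\le K\hat\sigma(x)^2$ on $X$. Set
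$$\lambda(x)=\sum_j\frac{\nu_j\,x^\top G^{-1}x_j}{\hat\sigma(x_j)^2}\,\mu(x_j).$$
5. Run value iteration in the empirical model with coefficients $\lambda$ and the third batch. Output its policy.

All queries are made in step 1. Step 4 is possible by the Kiefer–Wolfowitz theorem and draws no samples.

## 5 Sample Complexity of Fixed Designs

From now on $H$ exceeds a sufficiently large absolute constant, and $\epsilon_0=(K\log(KH))^{-1/2}$.

### 5.1 Arbitrary Feature Sets

**Theorem 1** (Sample complexity for a given feature set). *Let $X$ be any feature set.*

*(a) If $0<\epsilon\le cH$, then*
$$n_\bot(X)\ge\frac{c\,\mathsf A_X(H)H^3}{\epsilon^2},\qquad n(X)\ge\frac{c\,\mathsf B_X(H)H^3}{\epsilon^2}.$$

*(b) If $0<\epsilon\le\epsilon_0$, Algorithm 1 shows that*
$$n(X)\le n_\bot(X)\le\frac{CK\mathsf A_X(H)H^3}{\epsilon^2}.$$

Thus, on $\mathcal M_\bot(X)$, a plug-in solver is within a factor $O(K)$ of the best fixed-design learner for every $X$.

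The lower bound begins with a triple $(\ell,x,g)$ on which the learner's design performs poorly. An arbitrary such triple need not give a hard MDP, because $\ell(x)$ may be large. We tilt $\ell$ so that it vanishes at $x$, losing only a constant factor. We then use $\ell+\eta$ as the scale of the probability of leaving a rewarding state, and $g$ as the direction in which that probability is perturbed.

### 5.2 Necessity of Anchor States

**Theorem 2** (Converse to the anchor-state assumption). *For every feature set, $\mathsf A_X(H)$ and $\mathsf B_X(H)$ both tend to $m(X)$ as $H\to\infty$. Consequently, for any choice of $\epsilon=\epsilon(H)\le\epsilon_0$,*
$$c\,m(X)\le\liminf_{H\to\infty}\frac{\epsilon^2n(X)}{H^3}\le\limsup_{H\to\infty}\frac{\epsilon^2n(X)}{H^3}\le CK\,m(X).$$
*In particular, $n(X)=O_X(H^3/\epsilon^2)$ if and only if a finite anchor set exists. The same holds for $n_\bot(X)$.*

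### 5.3 Features without Anchor States

For $s>0$, define
$$\Psi_s(H)=\begin{cases}H^{s/2},&s<2,\\ H/\log H,&s=2,\\ H,&s>2.\end{cases}$$

**Theorem 3** (Exact horizon dependence). *Let $0<\epsilon\le\epsilon_0$. In each case below, $n(X)$ and $n_\bot(X)$ are $\Theta(\Psi_s(H)H^3/\epsilon^2)$, with constants depending only on $K$ and $s$.*

*(a) $X=\{(1,z):z\in\mathbb R^{K-1},\,|z|=1\}$ with $K\ge3$ and $s=K-2$. No feature set in $\mathbb R^K$ has a larger order.*

*(b) The features are all monomials of degree at most $D\ge2$ in $z\in[0,1]^p$, and $s=p$.*

*(c) For any given $s\in(0,2)$, $X$ is a suitable convex feature set in $\mathbb R^4$.*

To see where $H^{7/2}$ comes from, consider the circle. The learner must estimate an exit probability of order $1/H$ to accuracy $\epsilon/H^2$. A sample at angle $t$ from the relevant point carries information of order $1/(t^2+\eta)$. Averaged over the unknown location, this is of order $\sqrt H$, so $H^4/(\epsilon^2\sqrt H)$ samples are needed. On the two-dimensional sphere the average is of order $\log H$, and on higher-dimensional spheres it is bounded.

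This also limits Cui and Yang's Theorem 3. That theorem gives $\widetilde O(KL^2\,\mathrm{poly}(H)/\epsilon^2)$ samples when each feature is a combination of $K$ fixed features with coefficients of $\ell_1$ norm at most $L$. For the sphere with $K=5$, an inscribed regular simplex gives coefficient vectors of Euclidean norm 1, so $L\le\sqrt5$. The polynomial must therefore have degree at least four, even if the learner may choose any solver and any fixed list of queries.

## 6 Extension to Many Anchors

Cui and Yang state their anchor bound for $\widetilde O(K)$ anchors. The next theorem shows that this restriction cannot be dropped, and gives the price of additional anchors.

**Theorem 4** (Sample complexity with $m$ anchors). *Let $5\le K\le m<\infty$ and $0<\epsilon\le\epsilon_0$. Then*
$$\sup_{X\subset\mathbb R^K:\ m(X)\le m}n(X)=\widetilde\Theta\Big(\frac{\min\{m,KH\}\,H^3}{\epsilon^2}\Big).$$
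*The lower bound has no logarithmic factor and holds for all $\epsilon\le cH$. The upper bound hides logarithms of $m$, $H$ and $1/\epsilon$.*

Our hard instances have known rewards that need not be linear in the features. Appending the reward as one more coordinate makes it linear and gives the learner no new information. The lower bounds for $n(X)$ therefore also apply to linear MDPs with linear rewards, in dimension $K+1$.

## 7 Discussion

For data collected in advance, the horizon dependence is a property of the convex hull of the features, and finitely many anchors is exactly the condition under which it is cubic. Three points remain open.

- *The factor $K$.* The two sides of Theorem 1 differ by $O(K)$. They determine the dependence on $H$ and $\epsilon$, but not the dependence on dimension for each feature set.
- *Models without termination.* In general we only place $n(X)$ between bounds governed by $\mathsf B$ and $\mathsf A$. These have the same limit, and the same order in the three families of Theorem 3. We do not claim that they are always comparable.
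- *The range of $\epsilon$.* The lower bounds hold up to $\epsilon=cH$, whereas our upper bound requires $\epsilon\le\epsilon_0$.

---

# Appendix

**Notation and standard facts.** We write $|\cdot|$ for the Euclidean norm and use the following results.

- *Kiefer–Wolfowitz (1960).* A compact set $Y$ spanning $\mathbb R^K$ carries a finitely supported probability measure $\nu$ with $y^\top(\int zz^\top d\nu)^{-1}y\le K$ for all $y\in Y$. For $Y=X$ we call it $\rho_{\rm KW}$. It satisfies $\int g^2d\rho_{\rm KW}\ge\|g\|^2/K$ for linear $g$.
- *Matrix Chernoff (Tropp, 2012).* If $z_i\in\mathbb R^K$ are i.i.d., $\mathbb Ez_iz_i^\top=I$ and $|z_i|^2\le R$, then $\frac1n\sum_iz_iz_i^\top\succeq I/2$ except with probability $Ke^{-n/(8R)}$.
- *Nets.* A subset of a ball of radius $R$ in a $K$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2R/\delta)^K$ points.

## A The Effective Number of Anchors

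**Proof of Proposition 1.** The function $g^2/(\ell+\eta)$ is convex on $\bar X$, so its maximum is attained at an extreme point.

Suppose $\mathsf A(\rho)<\infty$, and let finitely supported designs $\rho_j$ converge weakly to $\rho$. The integrals in Definition 1 converge uniformly over the compact set $\{\ell\in\mathcal L,\|g\|=1\}$, and their limits are bounded away from zero. Hence $\mathsf A(\rho_j)\to\mathsf A(\rho)$. By convexity, splitting each atom into points of $X$ with the same mean can only increase these integrals. This proves the first claim.

Taking $\ell=0$ gives $\mathsf A(\rho)\ge\max_xx^\top\Sigma^{-1}x\ge K$, where $\Sigma=\int yy^\top d\rho$. Taking $\ell\in\mathcal L^\circ$, $g=1-\ell$ and $x$ a zero of $\ell$ gives $\mathsf A\ge\mathsf B$. If $m(X)<\infty$, the uniform design on the extreme points gives $\mathsf A\le m(X)$. Finally, $\eta\le\ell+\eta\le1+\eta$ gives $\mathsf A(\rho_{\rm KW})\le K(H+1)$. ∎

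**Proof of Proposition 2.** Take a design $\rho$ on $X$ with $\mathsf A(\rho)\le2\mathsf A$, and draw the $y_i$ independently from it. For $\ell\in\mathcal L$, put $\Sigma_\ell=\int yy^\top/(\ell(y)+\eta)\,d\rho$. The vectors $\Sigma_\ell^{-1/2}y_i/\sqrt{\ell(y_i)+\eta}$ are isotropic and have squared norm at most $2\mathsf A$.

Apply matrix Chernoff to each $\ell$ in an $\eta/2$-net of $\mathcal L$. The total failure probability is at most $K(1+4H)^Ke^{-n/(16\mathsf A)}<1$. Passing to a nearest net point multiplies $\ell+\eta$ by a factor in $[1/2,3/2]$. Thus some list satisfies
$$x^\top\Big(\sum_i\frac{y_iy_i^\top}{\ell(y_i)+\eta}\Big)^{-1}x\le v\,(\ell(x)+\eta)\qquad\text{for all }x\in X,\ \ell\in\mathcal L.$$

The left side is the minimum of $\sum_i\mu_i^2(\ell(y_i)+\eta)$ subject to $\sum_i\mu_iy_i=x$. For fixed $x$, all the minimizers lie in the compact convex set $\{\mu:\sum_i\mu_iy_i=x,\ |\mu|^2\le2Hv\}$. The function
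$$\sum_i\mu_i^2(\ell(y_i)+\eta)-v(\ell(x)+\eta)$$
is convex in $\mu$ and affine in $\ell$, and $\mathcal L$ is compact and convex. The minimax theorem gives one $\mu$ that makes it nonpositive for every $\ell$. ∎

Taking $\ell=0$ in (1) gives $|\mu(x)|^2\le v$. Least-squares coefficients have minimum norm, so $|\lambda^0(x)|^2\le v$ as well.

## B The Lower Bound

**Lemma 1** (Tilting). *If $1<t<\mathsf A(\rho)$, there are $\ell\in\mathcal L^\circ$, $x\in X$ and a linear $g$ such that*
$$\ell(x)=0,\qquad g(x)=1,\qquad (g-1)^2\le8\ell/\eta\ \text{ on }X,\tag{2}$$
*and $\int\eta g^2/(\ell+\eta)\,d\rho\le16/t$.*

*Proof.* Choose $w=\ell_0+\eta$, with $\ell_0\in\mathcal L$, and $g$ such that $\max_Xg^2/w>t\int g^2/w\,d\rho$. Let $x$ attain the maximum, scale $g$ so that $g(x)=1$, and put $\tau=w(x)\in[\eta,2]$. Then $\tau g^2\le w$ on $X$ and $\int\tau g^2/w\,d\rho<1/t$. The linear function
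$$f=w-\tau(2g-1)=(w-\tau g^2)+\tau(g-1)^2$$
vanishes at $x$ and satisfies
$$\tau(g-1)^2\le f\le w+\tau+2\sqrt{\tau w}\le8.$$
It is not identically zero, since otherwise $g\equiv1$ and $w\equiv\tau$, contradicting $t>1$.

Put $\ell=f/\max_Xf$. Then $f\le8\ell$, which gives (2). Also,
$$w=f+\tau+2\tau(g-1)\le f+2\tau+\tau(g-1)^2\le16\ell+2\tau\le\frac{16\tau}{\eta}(\ell+\eta).$$
The inequality between the two ends is linear, so it extends to $\bar X$. Hence $\eta g^2/(\ell+\eta)\le16\tau g^2/w$ there, and we integrate. ∎

**The known part of the hard models.** The states are all tuples $(x,\bar x,u,\bar u)\in X^2\times[0,1]^2$, together with $\bot$ when it is allowed. At such a tuple, action 1 has feature $x$ and reward $u$, and action 2 has feature $\bar x$ and reward $\bar u$.

These data are the same in all our models. The law of the learner's queries is therefore the same too. Let $\rho$ be the law of the feature of a uniformly chosen query. Queries at $\bot$ carry no information and may be replaced by any other query.

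**Proof of Theorem 1(a).** We first choose $\ell,x,g$ satisfying (2), a linear function $p$, and a state $s^-$.

*With termination.* Apply Lemma 1 with $t=2\mathsf A/3>1$. Put $p=(\ell+\eta)/4$, $s^-=\bot$ and $\mathsf D=\mathsf A$. Then $p(1-p)\ge(\ell+\eta)/8$.

*Without termination.* Choose $\ell\in\mathcal L^\circ$ with $\int\kappa(\ell)\,d\rho\le2/\mathsf B$, and choose $x,x'\in X$ with $\ell(x)=0$ and $\ell(x')=1$. Put
$$g=1-\ell,\qquad p=1-(1-\eta)(1-\ell),\qquad s^-=(x',x',0,0),\qquad\mathsf D=\mathsf B.$$
Then $p(1-p)\ge(\ell+\eta)(1-\ell)/4$.

In both cases, reading $0/0$ as 0,
$$\frac{\ell+\eta}4\le p\le\ell+\eta,\qquad\int\frac{\eta^2g^2}{p(1-p)}\,d\rho\le\frac{192\,\eta}{\mathsf D}.\tag{3}$$

Let $0<\theta\le1/24$ and $p_\pm=p\pm\theta\eta g$. By (2), $\eta|g|\le3(\ell+\eta)$, so $\theta\eta|g|\le p/2$. We also have $\theta\eta|g|\le(1-p)/2$. In the first case this holds because $p\le1/2$, and in the second because $1-p=(1-\eta)g$. Thus $p_\pm$ take values in $[0,1]$.

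Put $b=10^4$. Since $X$ is connected and $H\ge b$, some $\bar x\in X$ has $\ell(\bar x)=b\eta$. Let $d=\eta+\gamma p$. Then
$$\eta\le d(x)\le2\eta,\qquad b\eta/8\le d(\bar x)\le(b+2)\eta.$$
Define $s^+=(x,\bar x,d(x)/d(\bar x),1)$ and the two linear transition models
$$P_y^\pm=(1-p_\pm(y))\,\delta_{s^+}+p_\pm(y)\,\delta_{s^-}.$$
In both, $s^-$ is absorbing with zero reward. In the case without termination this is because $p_\pm(x')=1$.

*The optimal actions differ.* Write $a(y)=\gamma\theta\eta g(y)/d(y)$. Repeating action 1 or action 2 at $s^+$ gives, respectively, the values
$$\frac1{d(\bar x)(1\pm a(x))}\qquad\text{and}\qquad\frac1{d(\bar x)(1\pm a(\bar x))}.$$
We have $\gamma\theta/2\le a(x)\le\theta$. By (2),
$$|a(\bar x)|\le\gamma\theta\,\frac{8(1+\sqrt{8b})}{b}\le\frac{\gamma\theta}4\le\frac{a(x)}2.$$
So action 2 is optimal under $P^+$, and action 1 is optimal under $P^-$. In either model the other action loses at least
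$$\frac{a(x)}{8d(\bar x)}\ge\frac{\theta H}{32(b+2)}.$$
Take $\theta=64(b+2)\epsilon/H$, which is allowed when $\epsilon\le cH$. The wrong action then loses at least $2\epsilon$ in $V(s^+)$. It loses more than $\epsilon$ in $Q(s^+,1)$, because $\gamma(1-p_\pm(x))>1/2$.

*The models are hard to distinguish.* A successful learner chooses action 1 at $s^+$ with probability at least $3/4$ under $P^-$ and at most $1/4$ under $P^+$. By Pinsker's inequality, the KL divergence between the two laws of its observations is at least $1/2$.

The queries have the same law in both models. By the $\chi^2$ bound for Bernoulli variables and (3), this divergence is at most
$$n\int\frac{(p_+-p_-)^2}{p_-(1-p_-)}\,d\rho\le16n\theta^2\int\frac{\eta^2g^2}{p(1-p)}\,d\rho\le\frac{Cn\epsilon^2}{\mathsf DH^3}.$$
Hence $n\ge c\,\mathsf DH^3/\epsilon^2$. ∎

## C The Upper Bound

Put $\sigma(x)^2=\operatorname{Var}_{P_x}(V^*)+H$, so that $\sqrt H\le\sigma\le H$. Set $\sigma=0$ at $\bot$. Let $\mathcal V=\{V_w:\|w\|\le4H\}$. Note that $\|V_w-V_{w'}\|_\infty\le\gamma\|w-w'\|$, and that $V^*=V_{w^*}$ for $w^*(x)=P_xV^*$.

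**Lemma 2** (Total variance). *Along the trajectory of any policy, $\mathbb E\sum_t\gamma^t\sigma(\phi(s_t,a_t))\le2H^{3/2}$.*

*Proof.* Fix $(s,a)$, write $P$ for its transition law, and put $U=H-V^*$. Since $V^*(s)\ge\gamma PV^*$, we have $PU\ge U(s)-1$. As $0\le U\le H$, it follows that $(PU)^2\ge U(s)^2-2H$. Therefore
$$\operatorname{Var}_P(V^*)\le\gamma PU^2-U(s)^2+3H.$$
The discounted sum telescopes, giving $\mathbb E\sum_t\gamma^t\sigma^2\le4H^2$. Apply Cauchy–Schwarz. ∎

**Lemma 3** (Concentration). *Let $\widehat P$ be an empirical model with nonrandom coefficients satisfying $|\lambda(x)|^2\le u$ on $X$.*

*(i) For a fixed bounded $f$, with probability at least $1-\delta$,*
$$\|(\widehat P-P)f\|\le C\|f\|_\infty\sqrt{u\,(K+\log(1/\delta))}.$$

*(ii) If $uK\log((2+nu)H/\zeta)\le c\eta^2$, then with probability at least $0.99$,*
$$\|(\widehat P-P)(V-V')\|\le\tfrac\eta4\|V-V'\|_\infty+\zeta\qquad\text{for all }V,V'\in\mathcal V.\tag{4}$$

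*Proof.* The function
$$x\mapsto(\widehat P_x-P_x)f=\sum_i\lambda_i(x)(f(s_i)-P_{y_i}f)$$
is linear. Its norm is at most twice its largest absolute value on a $1/2$-net of $X$ in $\|\cdot\|_X$, and such a net has at most $5^K$ points. Hoeffding's inequality and a union bound prove (i).

For (ii), take a $\zeta'$-net of $\{\|w\|\le4H\}$ with $\zeta'=\zeta/(4+2\sqrt{nu})$. Apply (i) to all differences of the corresponding functions $V_w$. By the hypothesis, (4) holds for these pairs without the additive term. Since $\sum_i|\lambda_i(x)|\le\sqrt{nu}$, passing to arbitrary pairs adds at most $2\zeta'+2\zeta'(1+\sqrt{nu})=\zeta$. ∎

**Lemma 4** (Value iteration). *Suppose that (4) holds and that $|(\widehat P_x-P_x)V^*|\le\alpha\sigma(x)$ on $X$, where $\alpha\le\eta$. Then the outputs $\widehat V,\hat\pi$ of value iteration satisfy*
$$\max\{\|\widehat V-V^*\|_\infty,\ \|V^*-V^{\hat\pi}\|_\infty\}\le6\alpha H^{3/2}+11H^2\zeta.$$

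*Proof.* We have $\gamma(1+\eta/4)\le1-\eta/2$. If $\|w_t-w^*\|\le3H$, then $V_{w_t}\in\mathcal V$ and
$$\|w_{t+1}-w^*\|\le(1-\eta/2)\,3H+\zeta+\alpha H\le3H.$$
By induction, all iterates lie in $\mathcal V$. Then (4) gives $\|w_{t+1}-w_t\|\le(1-\eta/2)\|w_t-w_{t-1}\|+\zeta$, so
$$\|w_{T+1}-w_T\|\le4He^{-T\eta/2}+2H\zeta\le3H\zeta.$$

Put $\Delta=\|\widehat V-V^*\|_\infty$ and $e(x)=w_T(x)-P_x\widehat V$. We obtain
$$|e(x)|\le\alpha\sigma(x)+\eta\Delta/4+4H\zeta.$$
By their definitions, $\widehat V$ and $\hat\pi$ are the optimal value and an optimal policy for the *true* transitions with reward $r+\gamma e\circ\phi$, left unchanged at $\bot$. By Lemma 2, this change of reward moves the value of every policy by at most
$$E=2\alpha H^{3/2}+\Delta/4+4H^2\zeta.$$
Thus $\Delta\le E$ and $V^*-V^{\hat\pi}\le2E$. The first inequality gives $E\le\frac43(2\alpha H^{3/2}+4H^2\zeta)$, which proves the claim. ∎

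**Proof of Theorem 1(b).** The choice of $n$ and the condition $\epsilon\le\epsilon_0$ give
$$Kv\le\frac{12\epsilon^2}{C_0H^3},\qquad K\epsilon^2\log(KH/\epsilon)\le2.\tag{5}$$
Proposition 1 gives $nv=12\mathsf A\le24KH$. Hence, for large $C_0$, Proposition 2 applies, and the hypothesis of Lemma 3(ii) holds for every $u\le16KHv$.

*First batch.* Here $u=v$. By Lemma 3, with probability at least $0.98$, the hypotheses of Lemma 4 hold with
$$\alpha=C\sqrt{HKv}\le C\epsilon/(H\sqrt{C_0}).$$
Therefore $\|\check V-V^*\|_\infty\le\sqrt H/10$.

*Second batch.* Condition on $\check V$, and apply Lemma 3(i) to $\check V$ and $\check V^2$. With probability at least $0.98$, the variance of $\check V$ is estimated uniformly on $X$ to within $CH^2\sqrt{Kv}\le H/100$. Standard deviation is 1-Lipschitz in the supremum norm. Hence $|\hat\sigma-\sigma|\le\sqrt H/5$, and in particular $\sigma/2\le\hat\sigma\le2\sigma$.

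*Third batch.* Condition on the first two batches. The coefficients $\lambda(x)$ are linear in $x$, and $\sum_i\lambda_i(x)y_i=x$. Put $\beta_j(x)=\nu_jx^\top G^{-1}x_j/\hat\sigma(x_j)^2$. Since $\sum_j\beta_j(x)^2\hat\sigma(x_j)^2/\nu_j=x^\top G^{-1}x$, Cauchy–Schwarz gives, for any numbers $z_j$,
$$\Big(\sum_j\beta_j(x)z_j\Big)^2\le K\hat\sigma(x)^2\sum_j\frac{\nu_jz_j^2}{\hat\sigma(x_j)^2}.\tag{6}$$
Apply this with $z_j=\mu_i(x_j)$ and sum over $i$. This gives $|\lambda(x)|^2\le16KHv$, so (4) holds with probability at least $0.99$.

Next let $\xi_j=\sum_i\mu_i(x_j)V^*(s_i)-P_{x_j}V^*$, which has mean zero. The linear function
$$\ell_j(y)=H^{-2}P_y\big(V^*-P_{x_j}V^*\big)^2$$
belongs to $\mathcal L$. It satisfies $\operatorname{Var}_{P_y}(V^*)\le H^2\ell_j(y)$ and $H^2(\ell_j(x_j)+\eta)=\sigma(x_j)^2$. Thus (1) gives $\mathbb E\xi_j^2\le v\,\sigma(x_j)^2$.

By Markov's inequality, $\sum_j\nu_j\xi_j^2/\hat\sigma(x_j)^2\le40v$ with probability at least $0.9$. On this event, (6) yields, simultaneously for all $x\in X$,
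$$|(\widehat P_x-P_x)V^*|=\Big|\sum_j\beta_j(x)\xi_j\Big|\le13\sqrt{Kv}\,\sigma(x).$$
Lemma 4 and (5) now give $V^*-V^{\hat\pi}\le C\epsilon/\sqrt{C_0}+0.11\epsilon\le\epsilon$. This implies $Q^{\hat\pi}\ge Q^*-\epsilon$. The total failure probability is at most $0.15$, and the algorithm makes $3n$ queries. ∎

## D Computing the Effective Number of Anchors

The function $\kappa$ is convex on $[0,1]$, with $\kappa(1)=0$ and $\kappa(t)\le\eta/(t+\eta)$. By convexity and Fubini's theorem, any probability measure $\nu$ on $\mathcal L^\circ$ gives
$$\mathsf B^{-1}\le\sup_{y\text{ extreme in }\bar X}\int\kappa(\ell(y))\,d\nu(\ell).\tag{7}$$

### D.1 Necessity of Anchor States

**Proof of Theorem 2.** By Straszewicz's theorem, the exposed points of a compact convex set are dense among its extreme points. So for every finite $j\le m(X)$, there are $\ell_1,\dots,\ell_j\in\mathcal L^\circ$ whose zero sets in $\bar X$ are distinct single points.

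By compactness, for some $t>0$ independent of $H$, the sets $\{\ell_i<t\}$ are pairwise disjoint in $\bar X$. Therefore $\sum_i\kappa(\ell_i(y))\le1+j\eta/t$ for every $y\in\bar X$. By (7),
$$\mathsf B\ge\frac j{1+j\eta/t}\longrightarrow j\qquad(H\to\infty).$$
Together with $\mathsf B\le\mathsf A\le m(X)$, this proves both limits. Theorem 1 gives the remaining claims. ∎

### D.2 Features without Anchor States

Constants in this subsection may depend on $K$, $s$ and the constants in the hypotheses.

**Lemma 5.** *Let $Z$ be a compact subset of a Euclidean space, carrying a probability measure $\nu$ under which every ball of radius $r$ has mass at most $Cr^s$. Let $F:Z\to\mathbb R^K$ be continuous, with $\bar X=\operatorname{conv}F(Z)$. Suppose that, for each $z_0\in Z$, the function $|z-z_0|^2$ is linear in $F(z)$. Then $\mathsf B\ge c\Psi_s(H)$.*

*Proof.* Dividing $|z-z_0|^2$ by its maximum over $Z$ gives a function $\ell_{z_0}\in\mathcal L^\circ$ with $\ell_{z_0}(F(z))\ge c|z-z_0|^2$. Split $Z$ into dyadic annuli around $z$, starting at radius $\sqrt\eta$. This gives
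$$\int\kappa(\ell_{z_0}(F(z)))\,d\nu(z_0)\le C\sum_{j\ge0:\ 2^j\sqrt\eta\le C}4^{-j}(2^j\sqrt\eta)^s\le\frac C{\Psi_s(H)}.$$
Apply (7). ∎

**Lemma 6.** *Suppose that a design $\omega$ has the following property. Whenever $\ell\in\mathcal L^\circ$, $x\in X$, $\ell(x)=0$ and $0<r\le1$, the set*
$$E_r=\{y\in\bar X:\|y-x\|_X\le r,\ \ell(y)\le r^2\}$$
*has $\omega(E_r)\ge cr^s$. Then $\mathsf A\le C\Psi_s(H)$.*

*Proof.* Put $\rho=(\omega+\rho_{\rm KW})/2$. By Lemma 1, it suffices to show that every triple satisfying (2) has
$$I:=\int\frac{g^2}{\ell+\eta}\,d\rho\ge\frac{cH}{\Psi_s(H)}.$$
Let $M=\|g\|\ge1$. The component $\rho_{\rm KW}$ gives $I\ge M^2/(4K)$, which settles $s>2$. For the other cases, note that $g\ge1/2$ on $E_r$ whenever $r\le1/(2M)$.

Let $s<2$. If $M\ge\sqrt H/2$, then $I\ge cH$. Otherwise $I\ge\omega(E_{\sqrt\eta})/(16\eta)\ge cH^{1-s/2}$.

Let $s=2$. If $M\ge H^{1/4}/2$, then $I\ge c\sqrt H\ge c\log H$. Otherwise, integration over the nested sets $E_r$ gives
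$$I\ge\frac18\int_0^{H^{-1/4}}\omega(E_r)\,\frac{2r\,dr}{(r^2+\eta)^2}\ge c\int_{H^{-1/2}}^{H^{-1/4}}\frac{dr}r\ge c\log H.\qquad∎$$

**Proof of Theorem 3.** By Theorem 1, it is enough to prove $\mathsf B\ge c\Psi_s$ and $\mathsf A\le C\Psi_s$ in each case.

*(a)* On the unit sphere, $|z-z_0|^2=2-2\langle z,z_0\rangle$. Lemma 5 with the uniform measure gives the lower bound.

We prove the upper bound for every feature set, using the projection argument of Dudley (1974). Identify the affine hull of $X$ with $\mathbb R^{K-1}$. By John's theorem, we may choose coordinates so that $\bar X$ contains the unit ball and lies in the ball of radius $K-1$, both centered at the origin. Then $\|y-x\|_X\le|y-x|$ for $x,y\in\bar X$. Let $\Pi$ be the nearest-point map onto $\bar X$, and let $\omega$ be the image under $\Pi$ of the uniform measure on the sphere of radius $K$.

If $\ell\in\mathcal L^\circ$ vanishes at $x\in X$, then $\ell(y)=a\langle e,x-y\rangle$ for a unit outer normal $e$ at $x$ and some $0<a\le1/2$. Choose $t\ge1$ so that $z_0=x+te$ lies on the sphere. Then $\Pi z_0=x$. For $y=\Pi z$, we have $|y-x|\le|z-z_0|$ and $\langle z-y,x-y\rangle\le0$. Hence
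$$\ell(y)\le\langle z_0-x,x-y\rangle\le\langle z_0-z,x-y\rangle-|x-y|^2\le|z-z_0|^2.$$
So $\Pi$ maps the cap $\{|z-z_0|\le r\}$ into $E_r$. This cap has measure at least $cr^{K-2}$, and Lemma 6 applies.

*(b)* Let $F(z)$ be the vector of monomials. Lemma 5 with Lebesgue measure gives the lower bound.

For the upper bound, choose one of the $3^p$ faces of the cube uniformly at random, including the vertices and the cube itself. Choose $z$ uniformly in that face, and let $\omega$ be the law of $F(z)$.

Suppose that $\ell\in\mathcal L^\circ$ vanishes at $F(z_0)$, and let $\Gamma$ be the face whose relative interior contains $z_0$. The polynomial $\ell\circ F$ is minimized at $z_0$, so its gradient along $\Gamma$ vanishes there. Polynomials of degree at most $D$ that are bounded by 1 on the cube have uniformly bounded first and second derivatives. Thus, for $z\in\Gamma$,
$$\ell(F(z))\le C|z-z_0|^2,\qquad\|F(z)-F(z_0)\|_X\le C|z-z_0|.$$
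It follows that $\omega(E_r)\ge cr^{\dim\Gamma}\ge cr^p$, and Lemma 6 applies.

*(c)* Let $Z_1\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $2^{-2/s}$. Put
$$Z=Z_1\times Z_1,\qquad F(z)=(1,z,|z|^2),\qquad X=\operatorname{conv}F(Z).$$
The set $Z$ lies on no line or circle, so $X$ spans $\mathbb R^4$. The natural measure on $Z$ gives mass at most $Cr^s$ to balls of radius $r$. Lemma 5 gives $\mathsf B\ge cH^{s/2}$.

Take the first level of the construction whose squares have side at most $\sqrt\eta$. These squares have $J\le16H^{s/2}$ corners, all in $Z$. Let $\rho$ be uniform on their features. Bilinear interpolation in a square reproduces $1$ and $z$ exactly, and $|z|^2$ to within $\eta/2$. So every $x\in X$ is within $C\eta$, in $\|\cdot\|_X$, of a convex combination $y$ of the corner features.

For a triple satisfying (2), we have $\|g\|\le1+\sqrt{8H}$. Hence $\ell(y)\le C\eta$, and $g(y)\ge1/2$ once $H$ exceeds a constant depending on $s$. By convexity, $\eta g^2/(\ell+\eta)\ge c$ at some corner, so $\int\eta g^2/(\ell+\eta)\,d\rho\ge c/J$. Lemma 1 gives $\mathsf A\le CJ\le CH^{s/2}$. For smaller $H$, use $\mathsf A\le K(H+1)$. ∎

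### D.3 Many Anchors

**Proof of Theorem 4.** *Lower bound.* Put $q=\lfloor K/5\rfloor$ and $j=5+\lfloor(m-K)/q\rfloor$. Then $qj\ge m/2$ and $qj+(K-5q)\le m$.

Choose a set $Z$ of $j$ points on the unit sphere of $\mathbb R^4$ that affinely spans $\mathbb R^4$ and has pairwise distances at least $cj^{-1/3}$. Such a set is obtained by greedily extending the vertices of a regular simplex. For $r\ge cj^{-1/3}$, a ball of radius $r$ contains at most $Cjr^3$ of its points. Summing over dyadic annuli gives
$$\sum_{z_0\in Z\setminus\{z\}}|z-z_0|^{-2}\le Cj\qquad\text{for every }z\in Z.$$

Place a copy of $\{(1,z):z\in Z\}$ in each of $q$ disjoint blocks of five coordinates. Add the unit vectors of the remaining $K-5q$ coordinates, and let $X$ be the convex hull. Then $m(X)\le m$.

For each block and each $z_0\in Z$, define $\ell\in\mathcal L^\circ$ to be $|z-z_0|^2/\max_{z'\in Z}|z'-z_0|^2$ on that block and 1 at all other vertices. At any vertex, the sum of $\kappa(\ell)$ over these $qj$ functions is at most $1+C\eta j$, because $\kappa(1)=0$. By (7),
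$$\mathsf B\ge\frac{qj}{1+C\eta j}\ge c\min\{m,KH\}.$$
Apply Theorem 1(a).

*Upper bound.* Theorem 1 of Cui and Yang (2020) states that, with $m$-dimensional features and $m$ anchors, the plug-in solver finds an $\epsilon$-optimal policy from $\widetilde O(mH^3/\epsilon^2)$ samples for $\epsilon\le\sqrt H$. Using convex coefficients with respect to the vertices of $\bar X$ as the features gives the first term of the minimum.

For the second term, let $n=\lceil C_0KH^4\log m/\epsilon^2\rceil$. Proposition 2, applied with its horizon parameter equal to 1, gives a list whose least-squares coefficients satisfy $|\lambda^0(x)|^2\le24K/n$. Use the least-squares model of this list.

The norm of a linear function is attained at a vertex. Hoeffding's inequality at the at most $m$ vertices therefore gives, with probability at least $0.99$,
$$\|(\widehat P-P)V^*\|\le CH\sqrt{K\log m/n}.$$
Since $\sigma\ge\sqrt H$, we may take $\alpha=C\epsilon H^{-3/2}/\sqrt{C_0}$ in Lemma 4. The hypothesis of Lemma 3(ii) follows from the second inequality in (5). For large $C_0$, Lemma 4 shows that value iteration returns an $\epsilon$-optimal policy with probability at least $0.98$. ∎
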